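# SHARP LOWER BOUNDS FOR SUBGRADIENT METHODS WITH PRESCRIBED STEPSIZES FOR QUASICONVEX SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yang and Yu proposed a method with unit quasi-subgradients for saddle point problems of quasiconvex-quasiconcave functions satisfying the Hölder condition of order $p$. They bounded the saddle value in terms of the lower and upper limits of the generated values. We determine how much $K$ iterations of this method reveal in the worst case, when $0<p\le1$, the feasible sets are bounded, the dimension is unrestricted, and the positive primal and dual stepsizes $\alpha_k,\beta_k$ are fixed in advance.

For all such stepsizes, every estimate of the saddle value or of a primal solution computed from the run has worst-case error at least of order $K^{-p/4}$, and this order is attained. If $\alpha_k\le\beta_k\le\kappa\alpha_k$, the error is at least of order $\kappa^{-p^2/(p+1)}$ for every $K$, which is sharp as $K\to\infty$. In particular, no common stepsize rule gives a vanishing dimension-free error bound. If $\alpha_k\le\beta_k$ and $\{\alpha_k\}$ is nonincreasing, the error is at least of order $K^{-p^2/(3p+1)}$, and constant stepsizes attain this up to a logarithm. The lower bounds come from functions with different saddle values that coincide near every iterate.

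2020 *Mathematics Subject Classification.* Primary 90C26, 90C47; Secondary 65K05, 90C60.

*Key words and phrases.* Saddle point problem; Quasiconvex optimization; Subgradient method; Lower bound; Hölder condition.

## 1. Introduction

Let $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ be nonempty compact convex sets, and let $F$ be continuous, quasiconvex in $x$ and quasiconcave in $y$. By Sion's theorem [18], the problem
$$F^*:=\min_{x\in X}\max_{y\in Y}F(x,y)\tag{1.1}$$
has a saddle point. Two special cases are well understood. For Lipschitz convex-concave functions, the subgradient method with a common constant stepsize and averaging approximates $F^*$ within $O(K^{-1/2})$ in $K$ iterations [13]. For quasiconvex minimization under the Hölder condition of order $p$, steps along unit quasi-subgradients achieve the error $O(K^{-p/2})$; see [3, 6, 7]. In both cases the stepsizes are fixed in advance and the bound does not involve the dimension.

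Hu, Yang and Yu [4] treated (1.1) by the iteration
$$x_{k+1}=P_X(x_k-\alpha_kg_k),\qquad y_{k+1}=P_Y(y_k+\beta_kh_k),\tag{1.2}$$
where $g_k$ and $h_k$ are unit quasi-subgradients in $x$ and $y$. Their Algorithm 3.1 has $\alpha_k=\beta_k$, and their Remark 3.4 allows mixed stepsizes. Under the Hölder condition and a diminishing stepsize rule, they proved
$$\liminf_{k\to\infty}F(x_k,y_k)\le F^*\le\limsup_{k\to\infty}F(x_k,y_k).\tag{1.3}$$
This does not say where $F^*$ lies between the two limits. The special cases suggest that averaging, or a good choice of iterate, should turn (1.3) into an estimate with error $O(K^{-p/2})$.

We show that this is impossible and find the correct orders. We allow any rule that computes an output from the whole run, including all function values. The error is either the error in $F^*$ or the primal optimality gap. It is taken in the worst case over all dimensions, with the Hölder modulus and the diameters fixed. For positive stepsizes chosen in advance and $0<p\le1$, the results are as follows.

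| Stepsizes | Lower bound on the error | Attained by |
|---|---|---|
| arbitrary | $K^{-p/4}$ (Theorem 3.5) | a periodic rule (Theorem 4.3) |
| $\alpha_k\le\beta_k\le\kappa\alpha_k$ | $\kappa^{-p^2/(p+1)}$ (Theorem 3.7) | constant stepsizes, as $K\to\infty$ (Theorem 4.2) |
| $\alpha_k\le\beta_k$, $\{\alpha_k\}$ nonincreasing | $K^{-p^2/(3p+1)}$ (Theorem 3.8) | constant stepsizes, up to $\log K$ (Theorem 4.2) |

The stepsizes may depend on $K$. The examples depend on the stepsizes and have dimension at most $K+2$ in each variable.

The second line with $\kappa=1$ shows that Algorithm 3.1 of [4] has a worst-case error bounded away from zero, whatever its stepsizes and running time. By the first line, mixed stepsizes remove this obstruction, but need the square of the number of iterations that suffice for minimization. The third line exhibits an effect of the Hölder condition: when $p<1$, the usual monotone rules with a faster dual variable have a strictly worse exponent than general rules.

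Descent-ascent iterates are well known to fail to converge under standard stepsizes, even for $F(x,y)=xy$; see [17], and [12] for an example under Polyak–Łojasiewicz conditions. Such cycling does not by itself prevent recovery of the solution, as the averaging result of [13] shows. The closest lower bounds known to us concern smooth problems. Li et al. [9] determined the stepsize ratio needed for local convergence in the nonconvex-strongly concave case. Ha [2] proved tight stationarity bounds for nonconvex-PŁ games with a fixed ratio and nonincreasing stepsizes, together with failure for small ratios. Ma and Chen [11] treated arbitrary predetermined nonnegative stepsizes in smooth convex minimization. These results bound the quality of the iterates, whereas ours apply to every output computed from the run. We know of no earlier lower bound for (1.2) in this sense beyond the one inherited from minimization.

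Our proof uses indistinguishable instances, as in Nemirovsky and Yudin [14]. We first build a trajectory and then fit functions to it, a strategy familiar from performance estimation [1, 20]; see [8] for convex-concave interpolation. The new ingredients are an interpolation lemma for quasiconvex-quasiconcave functions and a spiral trajectory that accommodates arbitrary positive stepsizes.

Section 2 fixes the model. Section 3 proves the lower bounds, and Section 4 gives stepsize rules that match them.

## 2. Notation and preliminary results

All norms are Euclidean, $P_Z$ is the projection onto $Z$, and $t_+:=\max\{t,0\}$. An *interval* of indices is a set of consecutive integers. We write $C_p$ for a positive constant that depends only on $p$ and may change from line to line.

Fix $p\in(0,1]$ and $L,D>0$. An *instance* consists of nonempty compact convex sets $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ of diameter at most $D$, initial points $x_0\in X$ and $y_0\in Y$, and a quasiconvex-quasiconcave function $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ such that
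$$|F(x,y)-F(x',y)|\le L\|x-x'\|^p,\qquad |F(x,y)-F(x,y')|\le L\|y-y'\|^p\tag{2.1}$$
for all $x,x',y,y'$. The dimensions $n,m$ are arbitrary. For $p>1$, condition (2.1) would force $F$ to be constant. We put $\varphi(x):=\max_{y\in Y}F(x,y)$ and denote a saddle point by $(x^*,y^*)$.

**Definition 2.1.** A vector $g$ is a quasi-subgradient of $F$ in $x$ at $(x,y)$ if $\langle g,u-x\rangle\le0$ whenever $F(u,y)<F(x,y)$. A vector $h$ is a quasi-subgradient in $y$ if $\langle h,u-y\rangle\ge0$ whenever $F(x,u)>F(x,y)$.

Unit quasi-subgradients exist by separation. Suppose that $F$ is affine near $(x,y)$ with nonzero partial gradients. Then the strict level sets are locally open half-spaces, so the normalized partial gradients are the only unit quasi-subgradients.

**Algorithm 2.1** ([4, Remark 3.4]). Positive stepsizes $\alpha=\{\alpha_k\}$ and $\beta=\{\beta_k\}$ are given independently of the instance. For $k=0,\dots,K-1$, take any unit quasi-subgradients $g_k,h_k$ at $(x_k,y_k)$ and perform (1.2).

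We abbreviate $f_k:=F(x_k,y_k)$.

**Definition 2.2.** An *output rule* maps $X$, $Y$ and the record $(x_k,y_k,f_k,g_k,h_k)_{k<K}$ to a pair $(\hat f,\hat x)\in\mathbb R\times X$. We write $E_K(\alpha,\beta)$ for either of the quantities
$$\inf\,\sup\,|\hat f-F^*|\qquad\text{and}\qquad\inf\,\sup\,\big(\varphi(\hat x)-F^*\big),$$
where the infimum is over output rules and the supremum is over instances and runs of Algorithm 2.1.

Every bound on $E_K$ below holds for both quantities. The lower bounds also apply to the duality gap of any output pair of points, which is at least $\varphi(\hat x)-F^*$. Multiplying $D$ and all stepsizes by $t$ multiplies $E_K$ by $t^p$, and $E_K$ is proportional to $L$. We may therefore normalize $L$ and $D$ in the proofs.

The next lemma is the basic inequality of [4, Lemma 3.1], which rests on [7], stated for an arbitrary comparison point.

**Lemma 2.3.** *Let $L=1$ and $u\in Y$. If $F(x_k,u)>f_k$, then*
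$$\|y_{k+1}-u\|^2\le\|y_k-u\|^2-2\beta_k\big(F(x_k,u)-f_k\big)^{1/p}+\beta_k^2.\tag{2.2}$$
*Consequently, for every nonempty interval $I$,*
$$\min_{k\in I}\big(F(x_k,u)-f_k\big)\le\left(\frac{D^2+\sum_{k\in I}\beta_k^2}{2\sum_{k\in I}\beta_k}\right)^p.\tag{2.3}$$
*The same statements hold for $u\in X$, with $x_k$, $\alpha_k$ and $f_k-F(u,y_k)$ in place of $y_k$, $\beta_k$ and $F(x_k,u)-f_k$.*

*Proof.* Put $r:=(F(x_k,u)-f_k)^{1/p}$. For $0\le t<r$, condition (2.1) gives $F(x_k,u-th_k)>f_k$, so $\langle h_k,u-y_k\rangle\ge t$. Let $t\to r$ and use the nonexpansiveness of $P_Y$ to obtain (2.2). If the minimum in (2.3) is positive, sum (2.2) over $I$. Otherwise (2.3) is trivial. The primal case is symmetric. □

## 3. Lower bounds for the subgradient method

We begin with a sufficient condition for a sequence of points, values and directions to come from a quasiconvex-quasiconcave function. The condition compares each direction only with later points.

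**Lemma 3.1.** *Let $\Lambda\ge\mu>0$. For $0\le j<K$, let points $(x_j,y_j)$, unit vectors $g_j,h_j$ and numbers $c_j$ satisfy*
$$-\Lambda\langle g_j,x_j-x_k\rangle_+<c_k-c_j<\mu\langle h_j,y_k-y_j\rangle_+\qquad\text{for all }j<k.\tag{3.1}$$
*Define*
$$V(x):=\max_j\{c_j-\mu\langle g_j,x_j-x\rangle_+\},\qquad U(y):=\min_j\{c_j+\mu\langle h_j,y-y_j\rangle_+\},\tag{3.2}$$
*and let $W\ge V$ be quasiconvex and $\mu$-Lipschitz. For every sufficiently small $\eta>0$ there is a quasiconvex-quasiconcave function $G$, which is $\Lambda$-Lipschitz in $x$ and $\mu$-Lipschitz in $y$, such that*

(i) *$G(x,y)=c_k+\Lambda\langle g_k,x-x_k\rangle+\mu\langle h_k,y-y_k\rangle$ near each $(x_k,y_k)$;*

(ii) *$\min\{W(x),U(y)\}-2\eta\le G(x,y)\le W(x)+2\eta$ everywhere.*

*Proof.* For real $P,Q,w$ define
$$\Phi(P,Q,w):=\begin{cases}\max\{P,\min\{Q,w\}\},&Q\ge0,\\ \min\{Q,\max\{P,w\}\},&P\le0,\\ P+Q,&P\ge0\ge Q.\end{cases}$$
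The three formulas agree where their domains overlap. They give
$$\Phi(P,Q,w)=-\Phi(-Q,-P,-w),\qquad\min\{Q,w\}\le\Phi(P,Q,w)\le\max\{P,w\}.\tag{3.3}$$
In particular, $\Phi(P,Q,w)=w$ if $P\le w\le Q$. For $Q<0$, considering the two signs of $P$ shows that
$$\Phi(P,Q,w)=\max\big\{P+Q,\ \min\{Q,\max\{P,w\}\}\big\}.$$
Thus, for each fixed $Q$, the function $\Phi$ is built from $P$ and $w$ by taking maxima, adding a constant and taking the minimum with a constant. These operations preserve quasiconvexity and a common Lipschitz constant. By the symmetry in (3.3), for each fixed $P$ the function $\Phi$ preserves quasiconcavity and a common Lipschitz constant of $Q$ and $w$.

Set
$$P_j(x):=\min\{\Lambda\langle g_j,x-x_j\rangle+\eta,\,2\eta\},\qquad Q_j(y):=\max\{\mu\langle h_j,y-y_j\rangle-\eta,\,-2\eta\}.$$
Define $G_K(x,y):=W(x)$ and, downwards in $j$,
$$G_j:=c_j+\Phi(P_j,Q_j,G_{j+1}-c_j).$$
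By induction, $G:=G_0$ is quasiconvex-quasiconcave with the stated Lipschitz constants. We have
$$P_j(x)\le-\Lambda\langle g_j,x_j-x\rangle_++2\eta,\qquad Q_j(y)\ge\mu\langle h_j,y-y_j\rangle_+-2\eta.\tag{3.4}$$
Hence $c_j+P_j\le V+2\eta$ and $c_j+Q_j\ge U-2\eta$. Repeated use of (3.3) now gives (ii).

Near $(x_k,y_k)$ we have $0<P_k<2\eta$ and $-2\eta<Q_k<0$, so $G_k=c_k+P_k+Q_k$ is the affine function in (i). For small $\eta$, conditions (3.1) and (3.4) give $P_j(x_k)<c_k-c_j<Q_j(y_k)$ for all $j<k$. By continuity and downward induction, $G_j=G_{j+1}$ near $(x_k,y_k)$ for each $j<k$. This proves (i). □

Next we construct the trajectory of one variable. It moves along a curve on the unit sphere with a slowly varying radial factor. On a prescribed set $T$ of steps its direction must point towards the origin, which may decrease the radius. The other steps restore the radius.

**Definition 3.2.** Let $0<\sigma\le1/11$, let $v_0,\dots,v_{K-1}>0$, and put $\bar v_k:=\min\{v_k,\sigma\}$. Given $T\subseteq\{0,\dots,K-1\}$, the *cost* of a set $I$ of indices is
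$$\sigma\sum_{k\in I\cap T}\bar v_k-\frac1{11}\sum_{k\in I\setminus T}\bar v_k.$$
We call $T$ *affordable* for $\{v_k\}$ if every interval has cost at most $1/100$.

**Lemma 3.3.** *Let $T$ be affordable for $\{v_k\}$. There are points $z_0,\dots,z_K$ in the unit ball of $\mathbb R^{K+1}$ and unit vectors $\nu_k$ such that, with $Z:=\operatorname{conv}\{0,z_0,\dots,z_K\}$,*
$$z_{k+1}=P_Z(z_k-v_k\nu_k)\qquad(0\le k<K),$$
*and the following hold for every $k\in T$:*

(i) *$\langle\nu_k,z_k\rangle\ge\sigma/2$;*

(ii) *$\langle\nu_k,z_k-z_l\rangle\ge\frac1{40}\min\{\sigma,\sum_{i=k}^{l-1}\bar v_i\}$ if $l>k$;*

(iii) *$\langle\nu_k,z_l\rangle=0$ if $l<k$ and $\sum_{i=l}^{k-1}\bar v_i\ge4$.*

*Proof.* We work in $L^2(\mathbb R)$; the span of the resulting points embeds isometrically in $\mathbb R^{K+1}$. Let $\Gamma(s)$ be the function $\xi\mapsto\sqrt{2/\pi}\cos(\xi-s)$ on $|\xi-s|\le\pi/2$, extended by zero. Then $\langle\Gamma(s),\Gamma(s')\rangle=\rho(s-s')$, where $\rho$ is even, vanishes on $[\pi,\infty)$, and satisfies
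$$\rho(t)=\frac{(\pi-t)\cos t+\sin t}{\pi},\qquad\rho'(t)=-\Big(1-\frac t\pi\Big)\sin t\qquad(0\le t\le\pi).$$
Thus $\rho(0)=1$, and $\rho$ is nonnegative and nonincreasing on $[0,\infty)$. Since $\rho'(t)\ge-t$ there, $\Gamma$ is $1$-Lipschitz. On $[-\frac12,\frac12]$ the function $\rho$ is $C^2$, with $\rho''\le0.16-0.84\cdot0.87<-\frac12$. In particular, $\rho(\frac12)\le\frac{15}{16}$.

Put $r_0:=1$ and
$$r_{k+1}:=\begin{cases}1,&v_k\ge1,\\ r_k-\sigma\bar v_k,&v_k<1,\ k\in T,\\ \min\{1,r_k+\bar v_k/11\},&v_k<1,\ k\notin T.\end{cases}$$
If $j\le k$ is the last index with $r_j=1$, then $1-r_k$ is the cost of $\{j,\dots,k-1\}$. Hence $0.99\le r_k\le1$.

Let $d_k:=\min\{v_k,(r_k^2+r_{k+1}^2)^{1/2}\}$. Then $d_k\ge\min\{v_k,1\}\ge\bar v_k$ and $|r_{k+1}-r_k|\le d_k/11$. By the intermediate value theorem there is $\omega_k\in(0,\pi]$ with
$$r_k^2+r_{k+1}^2-2r_kr_{k+1}\rho(\omega_k)=d_k^2.$$
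Define
$$s_k:=\sum_{i<k}\omega_i,\qquad z_k:=r_k\Gamma(s_k),\qquad\nu_k:=(z_k-z_{k+1})/d_k.$$
Then $\|\nu_k\|=1$. The triangle inequality gives $d_k\le\omega_k+d_k/11$, so
$$d_k\le1.1\,\omega_k,\qquad|r_{k+1}-r_k|\le\omega_k/10.\tag{3.5}$$

If $d_k=v_k$, then $z_{k+1}=z_k-v_k\nu_k$. Otherwise $v_k>d_k>1$, $\|z_{k+1}\|=1$ and $z_k\perp z_{k+1}$. In that case, for every $z\in Z$,
$$\langle z_{k+1}-z_k,z-z_{k+1}\rangle=\langle z_{k+1},z\rangle-1-\langle z_k,z\rangle\le0,$$
because $\|z\|\le1$ and $\rho\ge0$. Thus $-\nu_k$ is an outer normal to $Z$ at $z_{k+1}$, and the point $z_k-v_k\nu_k=z_{k+1}-(v_k-d_k)\nu_k$ projects to $z_{k+1}$.

(i) We have $\langle\nu_k,z_k\rangle=(r_k^2-r_{k+1}^2+d_k^2)/(2d_k)$. For $k\in T$ this is at least $0.99\sigma$ if $v_k\le\sigma$, at least $v_k/2$ if $\sigma<v_k<1$, and at least $0.49$ if $v_k\ge1$.

(ii) Put $t:=s_l-s_k$, and suppose first that $t\le\frac12$. Write $\Delta_i:=\Gamma(s_{i+1})-\Gamma(s_i)$. For $k\le i<l$,
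$$\langle\Delta_k,\Delta_i\rangle=-\int_{s_k}^{s_{k+1}}\!\!\int_{s_i}^{s_{i+1}}\rho''(s-s')\,ds'\,ds\ge\tfrac12\omega_k\omega_i.$$
Also $\|\Delta_i\|\le\omega_i$, and by (3.5) the vector $z_{i+1}-z_i$ differs from $r_i\Delta_i$ by at most $\omega_i/10$ in norm. Therefore
$$\langle z_{k+1}-z_k,z_{i+1}-z_i\rangle\ge\big(\tfrac12\cdot0.99^2-0.21\big)\omega_k\omega_i\ge d_kd_i/5.$$
Summing over $i$ gives $\langle\nu_k,z_k-z_l\rangle\ge\frac15\sum_{i=k}^{l-1}\bar v_i$.

Now let $t>\frac12$. Since $\rho(t-\omega_k)\ge\rho(t)$,
$$d_k\langle\nu_k,z_l\rangle=r_l\big(r_k\rho(t)-r_{k+1}\rho(t-\omega_k)\big)\le\tfrac{15}{16}(r_k-r_{k+1})_+.$$
The number $d_k\langle\nu_k,z_k\rangle=r_k(r_k-r_{k+1}\rho(\omega_k))$ is positive by (i), and hence is at least $0.99(r_k-r_{k+1})_+$. Thus $\langle\nu_k,z_l\rangle\le0.95\langle\nu_k,z_k\rangle$, and (i) gives $\langle\nu_k,z_k-z_l\rangle\ge\sigma/40$.

(iii) By (3.5), $s_k-s_l\ge4/1.1>\pi$. So $z_l$ is orthogonal to both $z_k$ and $z_{k+1}$. □

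The two lemmas reduce the lower bounds to the choice of a scalar sequence, which prescribes the function values along the run. For a given $\sigma$, write
$$a_k:=\min\{\alpha_k,\sigma\},\qquad b_k:=\min\{\beta_k,\sigma\}.$$
We call their sums over a set of indices its *$a$-mass* and *$b$-mass*.

**Proposition 3.4.** *Let $L=1$, $D=3$, $0<\sigma\le1/11$, $\lambda\ge1$ and $\delta>0$. Suppose that $\ell_0,\dots,\ell_K\in[-1,1]$ satisfy:*

(a) *$-\lambda a_k/\sigma\le\ell_{k+1}-\ell_k\le b_k/\sigma$ for all $k<K$;*

(b) *$\ell_j-\ell_k\le\delta$ whenever $j<k$ and $\sum_{i=j}^{k-1}b_i<4$;*

(c) *$\{k<K:\ell_k>-1\}$ is affordable for $\alpha$, and $\{k<K:\ell_k<1\}$ is affordable for $\beta$.*

*Then*
$$E_K(\alpha,\beta)\ge\frac{\sigma^p}{200(1+\delta^{1-p}\lambda^p)}.$$

*Proof.* Apply Lemma 3.3 to the two sets in (c), obtaining $(Z,z_k,\nu_k)$ and $(Z',z_k',\nu_k')$. Put
$$X:=Z\times[-1,1],\quad x_k:=(z_k,0),\quad g_k:=(\nu_k,0),\qquad Y:=Z',\quad y_k:=z_k',\quad h_k:=-\nu_k'.$$
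Both sets have diameter at most $3$, and (1.2) holds. Denote the last coordinate of $x$ by $\xi$. Let
$$\mu:=100/\sigma,\qquad\Lambda:=\lambda\mu,\qquad c_k:=(1-\zeta k)\ell_k,$$
where $0<\zeta\le1/(4K)$ will be small.

*Step 1: the interpolation conditions.* Let $j<k$. If $\ell_j>-1$, then (a) and Lemma 3.3(ii) give
$$\ell_j-\ell_k\le\frac{2\lambda}\sigma\min\Big\{\sigma,\sum_{i=j}^{k-1}a_i\Big\}<\Lambda\langle g_j,x_j-x_k\rangle.$$
This gives the first inequality of (3.1) for small $\zeta$. If $\ell_j=-1$, that inequality holds because $c_k\ge-(1-\zeta k)>c_j$. The second inequality follows in the same way, distinguishing $\ell_j<1$ from $\ell_j=1$.

Let $U,V$ be given by (3.2). We claim that, for small $\zeta$,
$$c_k<U(y_k)+2\delta\qquad(0\le k<K).\tag{3.6}$$
We must check that $c_k-c_j<2\delta+\mu\langle h_j,y_k-y_j\rangle_+$ for all $j$. For $j<k$ this follows from (3.1), and it is clear if $\ell_k-\ell_j\le\delta$. In the remaining case, $j>k$, $\ell_j<1$, and $\sum_{i=k}^{j-1}b_i\ge4$ by (b). Parts (i) and (iii) of Lemma 3.3 then give $\mu\langle h_j,y_k-y_j\rangle\ge50$, which proves the claim.

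We also have
$$V(0,\xi)\le-\tfrac34\quad\text{for all }\xi,\qquad U(0)\ge\tfrac34.\tag{3.7}$$
Indeed, the $j$th term of $V(0,\xi)$ is at most $1-50$ if $\ell_j>-1$, by Lemma 3.3(i). It is at most $c_j\le-\frac34$ if $\ell_j=-1$. The bound on $U$ is symmetric.

*Step 2: three functions with the same run.* The function $V$ is quasiconvex and $U$ is quasiconcave, and both are $\mu$-Lipschitz. For $s\in\{-1,0,1\}$, apply Lemma 3.1 with
$$W_s(x):=\max\{V(x),1-2s\xi\}$$
and with $2\eta\le\min\{\delta,\frac14\}$. Call the result $G^s$, and define
$$H_s:=\min\{G^s,U+2\delta\},\qquad\tilde F_s:=\max\{-2,\min\{2,H_s\}\}.$$
Since $U$ depends only on $y$ and is quasiconcave, these functions are quasiconvex-quasiconcave. By (3.6) and $|c_k|\le1$, all three $\tilde F_s$ equal the affine function of Lemma 3.1(i) near $(x_k,y_k)$. Their unit quasi-subgradients there are therefore exactly $g_k$ and $h_k$.

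*Step 3: the Hölder modulus.* Lemma 3.1(ii) gives
$$-\delta\le H_s-\min\{W_s,U\}\le2\delta.$$
Also $H_s$ is $\Lambda$-Lipschitz in $x$. Hence, with $t:=\|x-x'\|$,
$$|\tilde F_s(x,y)-\tilde F_s(x',y)|\le\min\{\lambda\mu t,\ 3\delta+\mu t,\ 4\}\le\min\{\lambda\mu t,3\delta\}+\min\{\mu t,4\}.$$
By the inequality $\min\{A,B\}\le A^pB^{1-p}$, this is at most $Mt^p$, where
$$M:=100\,\sigma^{-p}(1+\delta^{1-p}\lambda^p).$$
The variation in $y$ over a distance $t$ is at most $\min\{\mu t,4\}\le Mt^p$. Thus the functions $F_s:=\tilde F_s/M$ define three instances with the same record, and any output rule returns the same $(\hat f,\hat x)$ for all of them.

*Step 4: the saddle values.* By Lemma 3.1(ii) and (3.7),
$$F_s(x,0)\ge\frac1{2M}\quad\text{if }s\xi\le0,\qquad\qquad F_s\big((0,s),y\big)\le-\frac1{2M}\quad\text{if }s=\pm1,\ y\in Y.$$
Hence $F_0^*\ge1/(2M)$ and $F_{\pm1}^*\le-1/(2M)$. So $\hat f$ has error at least $1/(2M)$ for $F_0$ or for $F_1$. Finally, choose $s=\pm1$ with $s\hat\xi\le0$, where $\hat\xi$ is the last coordinate of $\hat x$. For $F_s$ we then have $\varphi(\hat x)-F_s^*\ge1/M$. □

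In the theorems below one may take $c_*:=10^{-8}$. We have not tried to optimize this constant.

**Theorem 3.5.** *For every $K\ge1$ and all prescribed positive stepsizes,*
$$E_K(\alpha,\beta)\ge c_*LD^pK^{-p/4}.$$

*Proof.* Normalize $L=1$ and $D=3$. Put $N:=\lceil\sqrt K\rceil$ and $\sigma:=1/(44\sqrt N)$. Split $\{0,\dots,K-1\}$ into at most $N$ intervals of length at most $N$, called blocks.

Consider a block with $a$-mass $A$ and $b$-mass $B$. Take its shortest initial segment that has $a$-mass at least $A/2$ or $b$-mass at least $B/2$. Assign this segment to $x$ if its $a$-mass is at least $A/2$, and to $y$ otherwise. Assign the rest of the block to the other variable. Since $a_k,b_k\le\sigma$, the $x$-part has $a$-mass at least $A/2-\sigma$, and the $y$-part has $b$-mass at least $B/2-\sigma$.

Set $\ell_0:=0$ and
$$\ell_{k+1}:=\begin{cases}\max\{-1,\ell_k-a_k/\sigma\},&k\text{ in an }x\text{-part},\\ \min\{1,\ell_k+b_k/\sigma\},&k\text{ in a }y\text{-part}.\end{cases}$$
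Conditions (a) and (b) of Proposition 3.4 hold with $\lambda=1$ and $\delta=2$.

In an $x$-part, the indices with $\ell_k>-1$ form an initial segment of $a$-mass at most $3\sigma$. So the cost of the whole block for $\alpha$ is at most
$$\sigma A-\tfrac1{11}(A/2-4\sigma)_+\le16\sigma^2.$$
This inequality is clear if $A\le16\sigma$. If $A>16\sigma$, the left side is at most $\sigma A-A/44\le0$.

Any subset of a block costs at most $N\sigma^2$. An interval consists of whole blocks and at most two partial blocks, so it costs at most $18N\sigma^2<1/100$. The same argument applies to $\beta$, and (c) follows.

Proposition 3.4 gives $E_K\ge\sigma^p/600$, where $\sigma\ge K^{-1/4}/63$. Rescaling completes the proof. □

When $p<1$, Proposition 3.4 permits a large $\lambda$, provided that $\delta$ is small. In other words, the values may fall while $x$ hardly moves, as long as they fall slowly relative to the motion of $y$. The next lemma exploits this.

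**Lemma 3.6.** *Let $L=1$, $D=3$, $\kappa\ge1$, $\theta:=\kappa^{-p/(p+1)}$ and $\sigma:=\theta/132$. Suppose that $\alpha_k\le\beta_k$ for all $k$, and that for some $k_0\in\{0,\dots,K\}$,*
$$b_k\le\kappa a_k\quad(k<k_0),\qquad\sigma\sum_{k=k_0}^{K-1}a_k\le\frac1{1000}.$$
*Then $E_K(\alpha,\beta)\ge\sigma^p/48800$.*

*Proof.* Put $q:=1/(4000\sigma)$, so that $q\ge2\sigma$. From the left, cut $\{0,\dots,k_0-1\}$ into intervals of $b$-mass between $q$ and $2q$, called pieces, until less than $q$ is left. Group consecutive pieces into blocks of six. The indices below $k_0$ that belong to no complete block form a remainder of $b$-mass at most $12q$. Call $\{k_0,\dots,K-1\}$ the tail.

Start from $\ell_0:=-1$. In each block select the first three or the last three pieces, whichever triple has the smaller $a$-mass. Let $\ell_k$ rise from $-1$ to $1$ over the first selected piece, stay at $1$ over the second, and fall to $-1$ over the third. Within each piece the increments are proportional to $b_k$. Keep $\ell_k=-1$ on the other pieces and on the remainder. On the tail put $\ell_{k+1}:=\min\{1,\ell_k+b_k/\sigma\}$.

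Inside a block, $|\ell_{k+1}-\ell_k|\le2b_k/q$. This is at most $b_k/\sigma$, and also at most $8000\kappa\sigma a_k$. Decreases occur only inside blocks. Hence (a) and (b) of Proposition 3.4 hold with
$$\lambda:=\kappa\theta^2=\theta^{1-1/p}\ge\max\{1,8000\kappa\sigma^2\},\qquad\delta:=243\,\theta\ge8/q.$$

For $\alpha$, a whole block has nonpositive cost, because $\ell_k=-1$ on at least half of its $a$-mass. For $\beta$, it costs at most $12q\sigma-q/11\le0$. Since $a_k\le b_k$, any subset of a block or of the remainder costs at most $12q\sigma=0.003$ for either variable. Any subset of the tail costs at most $0.001$ for $\alpha$ by assumption, and at most $3\sigma^2<0.001$ for $\beta$. Thus every interval costs at most $3\cdot0.003+0.001=1/100$, and (c) holds.

Since $\delta^{1-p}\lambda^p=243^{1-p}\le243$, Proposition 3.4 gives the result. □

**Theorem 3.7.** *If the prescribed positive stepsizes satisfy $\alpha_k\le\beta_k\le\kappa\alpha_k$ for all $k$, then for every $K\ge1$,*
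$$E_K(\alpha,\beta)\ge c_*LD^p\kappa^{-p^2/(p+1)}.$$
*In particular, $E_K(v,v)\ge c_*LD^p$ for every common stepsize sequence $v$.*

*Proof.* Normalize $L=1$ and $D=3$, apply Lemma 3.6 with $k_0=K$, and rescale. □

**Theorem 3.8.** *If the prescribed positive stepsizes satisfy $\alpha_k\le\beta_k$ for all $k$ and $\{\alpha_k\}$ is nonincreasing, then for every $K\ge1$,*
$$E_K(\alpha,\beta)\ge c_*LD^pK^{-p^2/(3p+1)}.$$

*Proof.* Normalize $L=1$ and $D=3$. Put
$$\theta:=K^{-p/(3p+1)},\qquad\kappa:=\theta^{-1-1/p},\qquad\sigma:=\theta/132.$$
Let $k_0$ be the first index with $\alpha_k<\sigma/\kappa$, or $k_0:=K$ if there is none. For $k<k_0$ we have $\kappa a_k\ge\sigma\ge b_k$. By monotonicity,
$$\sigma\sum_{k=k_0}^{K-1}a_k\le\frac{K\sigma^2}\kappa=\frac{K\theta^{3+1/p}}{132^2}<\frac1{1000}.$$
Apply Lemma 3.6 and rescale. □

**Remark 3.9.** (i) The three functions of Proposition 3.4 coincide and are affine near every iterate. Neither a careful choice of quasi-subgradients nor higher derivatives at the iterates can avoid the lower bounds.

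(ii) If all stepsizes are at most $D/3$, the projections in the construction never act, and $X$ and $Y$ may be replaced by Euclidean balls.

(iii) Exact unit quasi-subgradients are a special case of the noisy ones in [4, Section 4]. The lower bounds therefore also hold for the worst case of that stochastic method.

## 4. Stepsize rules attaining the lower bounds

Throughout this section $L=D=1$. As in two-time-scale analyses such as [10], we show that $y_k$ nearly maximizes $F(x_k,\cdot)$ whenever a significant primal step is taken. To do so we use an earlier iterate as the comparison point, an idea from the last-iterate analysis of convex minimization [16]. We first treat constant stepsizes.

**Lemma 4.1.** *Let $\alpha_k\equiv\alpha$ and $\beta_k\equiv\beta$ with $0<\alpha\le\beta\le1$. Put $\theta:=(\alpha/\beta)^{p/(p+1)}$ and $N:=\lceil1/(\beta\theta)\rceil$. Then*
$$\varphi(x_t)-f_t\le C_p\big(\theta^p+\beta^p\log(2N)\big)\qquad(N\le t<K).$$

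*Proof.* Define
$$\psi(r):=\sum_{i=1}^r\frac{10\beta^p(\theta^2i+1)^p}{i},\qquad\psi(0):=0.$$
The terms of this sum are nonincreasing in $i$. Let $j$ maximize $f_j-\psi(t-j)$ over $t-N\le j\le t$. We claim that $j=t$.

Suppose instead that $r:=t-j\ge1$, and put $A:=\beta(\theta^2r+1)$. For $1\le i\le r$, maximality gives
$$f_j-f_{j+i}\ge\psi(r)-\psi(r-i)\ge10A^p\,i/r.$$
Let $i\ge i_0:=\lceil\theta r/2\rceil$. Then $(i/r)^{p-1}\le2\theta^{p-1}$. Since $\alpha^p\theta^{p-1}=\beta^p\theta^{2p}$, it follows that $(\alpha i)^p\le2A^pi/r$. By (2.1),
$$F(x_{j+i},y_j)-f_{j+i}\ge f_j-(\alpha i)^p-f_{j+i}\ge8A^p\,i/r>0.$$
So (2.2) applies with $u=y_j$ at each step $j+i$ with $i_0\le i\le r$. At least $r/2$ of these steps have $i\ge r/2$, and for them $(F(x_{j+i},y_j)-f_{j+i})^{1/p}\ge4A$. Summing (2.2) and using $\|y_{j+i_0}-y_j\|\le\beta i_0$, we obtain
$$0\le\beta^2i_0^2+r\beta^2-4\beta rA\le\beta^2\big(\tfrac12\theta^2r^2+2+r-4\theta^2r^2-4r\big)<0.$$
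This contradiction proves the claim. Hence $f_t\ge f_k-\psi(N)$ for $t-N\le k\le t$.

Now let $u$ maximize $F(x_t,\cdot)$ on $Y$. By (2.3), some $k\in\{t-N+1,\dots,t\}$ satisfies $F(x_k,u)-f_k\le(\theta+\beta)^p$. Therefore
$$\varphi(x_t)-f_t\le(\alpha N)^p+(\theta+\beta)^p+\psi(N).$$
From $N\le2/(\beta\theta)$ we get
$$\alpha N\le2\theta^{1/p}\le2\theta,\qquad\psi(N)\le\frac{10(2\theta)^p}p+10\beta^p(1+\log N).$$
The result follows. □

**Theorem 4.2.** *For the constant stepsizes of Lemma 4.1,*
$$E_K(\alpha,\beta)\le C_p\big(\theta^p+\beta^p\log(2N)+(\alpha K)^{-p}\big).\tag{4.1}$$
*In particular:*

(i) *for fixed $\kappa\ge1$, the choice $\beta=K^{-1/2}$, $\alpha=\beta/\kappa$ gives $\limsup_{K\to\infty}E_K\le C_p\kappa^{-p^2/(p+1)}$;*

(ii) *the choice $\beta=K^{-p/(3p+1)}$, $\alpha=K^{-(2p+1)/(3p+1)}$ gives $E_K\le C_pK^{-p^2/(3p+1)}\log(2K)$.*

*Proof.* If $K<2N$, then $\alpha K\le4$, and (4.1) holds because the output $(f_0,x_0)$ has error at most $2$.

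Otherwise let $t$ minimize $f_t$ over $N\le t<K$, and return $(f_t,x_t)$. The primal form of (2.3) with $u=x^*$, together with $F(x^*,y_k)\le F^*$, gives
$$f_t\le F^*+\Big(\frac1{\alpha K}+\alpha\Big)^p.$$
Combining this with $F^*\le\varphi(x_t)$ and Lemma 4.1 bounds both $|f_t-F^*|$ and $\varphi(x_t)-F^*$ as in (4.1). Statements (i) and (ii) follow by substitution; in (ii) we have $\theta=\beta=1/(\alpha K)$. □

To reach the exponent $p/4$, we almost freeze $x$ during each round of dual steps. Within a round we halve the dual stepsize over stages of halving length, following Jain, Nagaraj and Netrapalli [5]. A related decomposition is used in [19] for normalized gradient descent on convex functions.

**Theorem 4.3.** *For every $K\ge1$ there are prescribed positive stepsizes with $E_K(\alpha,\beta)\le C_pK^{-p/4}$.*

*Proof.* We may assume $K\ge2$. Let $N=2^J$ be the largest power of two with $2N^2\le K$, and put $\gamma:=N^{-1/2}$ and $\tau:=N^{-2/p}$. We use $N$ consecutive rounds of $2N-1$ steps and ignore any remaining steps. A round consists of stages $i=0,\dots,J$, and stage $i$ has $N2^{-i}$ steps with $\beta_k=\gamma2^{-i}$. We take $\alpha_k=\gamma$ at the last step of each round and $\alpha_k=\tau$ otherwise.

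Fix a round with last index $t$, and put $f_k':=f_k+k\tau^p$. For $j<k$ in this round, (2.1) gives
$$F(x_k,y_j)-f_k\ge f_j'-f_k'.\tag{4.2}$$
Let $M_i$ be the maximum of $f_k'$ over stages $i,\dots,J$, so that $M_J=f_t'$.

Suppose that $M_i>M_{i+1}$, and let $j$ be the last index in stage $i$ with $f_j'=M_i$. By (4.2), inequality (2.2) applies with $u=y_j$ at all later steps of the round. In stage $i+1$ the left side of (4.2) is at least $M_i-M_{i+1}$. The dual stepsizes of that stage sum to $4^{-i-1}/\gamma$, and the squared dual stepsizes of stages $i,\dots,J$ sum to at most $\frac87\,8^{-i}$. Since $\|y_{j+1}-y_j\|\le\beta_j$, summing (2.2) gives
$$0\le\tfrac87\,8^{-i}-\frac{2\cdot4^{-i-1}}\gamma(M_i-M_{i+1})^{1/p}.$$
Thus $M_i-M_{i+1}\le(3\gamma2^{-i})^p$ for every $i<J$, and so $M_0-f_t'\le C_p\gamma^p$.

Let $u$ maximize $F(x_t,\cdot)$ on $Y$. By (2.3), some $k$ in stage $0$ has
$$f_k\ge F(x_k,u)-\gamma^p\ge\varphi(x_t)-2N\tau^p-\gamma^p.$$
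Since $f_k'\le M_0$ and $N\tau^p=1/N\le\gamma^p$, we conclude that
$$\varphi(x_t)-f_t\le C_p\gamma^p\qquad\text{at the last index }t\text{ of every round}.\tag{4.3}$$

At least one of these last indices satisfies $f_t\le F^*+(4\gamma)^p$. Otherwise, by Lemma 2.3, each of the $N$ last steps would decrease $\|x_k-x^*\|^2$ by at least $7\gamma^2$, for a total of $7$. Each of the fewer than $2N^2$ other steps increases it by at most $2\tau\le2N^{-2}$, for a total below $4$. This is impossible, because its initial value is at most $1$.

Return $(f_t,x_t)$ for the last index $t$ of a round with the smallest $f_t$. By (4.3) and $F^*\le\varphi(x_t)$, both errors are at most $C_p\gamma^p\le C_pK^{-p/4}$. □

**Remark 4.4.** The stepsizes in Section 3 must be fixed in advance. If they may depend on $f_k$ and may vanish, a switching rule in the spirit of Polyak [15] estimates $F^*$ faster. Given $c$ and $\gamma\in(0,1]$, take $(\alpha_k,\beta_k)=(\gamma,0)$ if $f_k>c$, and $(0,\gamma)$ otherwise. By Lemma 2.3, there are at most $\gamma^{-2}$ primal steps if $F^*\le c-\gamma^p$, and at most $\gamma^{-2}$ dual steps if $F^*\ge c+\gamma^p$. Hence $\lfloor2\gamma^{-2}\rfloor+1$ steps exclude one of these two possibilities.

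Start from the interval $[f_0-2,f_0+2]$, which contains $F^*$. Taking $c$ as its midpoint and $\gamma^p$ as a quarter of its length shortens it by the factor $3/4$. Repeating this finds $F^*$ within $\varepsilon\le1$ in $C_p\varepsilon^{-2/p}$ steps.

## 5. Conclusion and future work

With prescribed positive stepsizes, bounded feasible sets and unrestricted dimension, the method of [4] needs $\Theta(\varepsilon^{-4/p})$ iterations to produce an $\varepsilon$-accurate saddle value or primal solution. Among rules with $\alpha_k\le\beta_k$ and nonincreasing $\{\alpha_k\}$, the optimal number is $\varepsilon^{-(3p+1)/p^2}$ up to logarithmic factors. With a common stepsize and sufficiently small $\varepsilon$, no number of iterations suffices for all instances.

Several questions are left open. Our examples have dimension growing with $K$, so the best bounds in a fixed dimension are not determined. They are not convex-concave, and we do not know the optimal exponent of (1.2) on that smaller class. We also do not know whether the logarithm in Theorem 4.2(ii) is necessary, or whether the lower bounds extend to extragradient and momentum variants with prescribed coefficients.

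## References

[1] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program. **145** (2014), 451–482.

[2] J. Ha, *Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games*, arXiv:2610.07814, 2026.

[3] Y. H. Hu, J. Li and C. K. W. Yu, *Convergence rates of subgradient methods for quasi-convex optimization problems*, arXiv:1910.10879, 2019.

[4] Y. H. Hu, X. Q. Yang and C. K. W. Yu, *Subgradient methods for saddle point problems of quasiconvex optimization*, Pure Appl. Funct. Anal. **2** (2017), 83–97.

[5] P. Jain, D. Nagaraj and P. Netrapalli, *Making the last iterate of SGD information theoretically optimal*, Proc. Conference on Learning Theory, 2019.

[6] K. C. Kiwiel, *Convergence and efficiency of subgradient methods for quasiconvex minimization*, Math. Program. **90** (2001), 1–25.

[7] I. V. Konnov, *On convergence properties of a subgradient method*, Optim. Methods Softw. **18** (2003), 53–62.

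[8] V. Krivchenko, A. Gasnikov and D. Kovalev, *Convex-concave interpolation and application of PEP to bilinear-coupled saddle-point problem*, arXiv:2608.11412, 2026.

[9] H. Li, F. Farnia, S. Das and A. Jadbabaie, *On convergence of gradient descent ascent: a tight local analysis*, arXiv:2207.00957, 2022.

[10] T. Lin, C. Jin and M. I. Jordan, *Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization*, arXiv:2408.11974, 2024.

[11] J. Ma and Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418, 2026.

[12] J.-C. Mourrat, *PL conditions do not guarantee convergence of gradient descent-ascent dynamics*, arXiv:2602.16517, 2026.

[13] A. Nedić and A. Ozdaglar, *Subgradient methods for saddle-point problems*, J. Optim. Theory Appl. **142** (2009), 205–228.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

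[15] B. T. Polyak, *A general method for solving extremum problems*, Soviet Math. Dokl. **8** (1967), 593–597.

[16] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, Proc. International Conference on Machine Learning, 2013.

[17] H. Shugart and J. M. Altschuler, *Negative stepsizes make gradient-descent-ascent converge*, arXiv:2505.01423, 2025.

[18] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.

[19] Y. Takezawa and E. Gorbunov, *Last-iterate convergence rate of normalized gradient descent under Hölder smoothness*, arXiv:2610.06070, 2026.

[20] A. B. Taylor, J. M. Hendrickx and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program. **161** (2017), 307–345.
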